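\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\nin{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The $\omega^4$ Law in the Whole Mixed Well Phase\\ of a Mean Field Soft Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\nin We study the ground states of the mean field spin glass of quartic oscillators with random stiffness (the KHGPS model). The stiffness has finite mean and a bounded density, supported on an interval bounded from below and continuous and positive inside it. We prove that every subsequential limit of the density of vibrational frequencies is asymptotic to $A\omega^4$, $A>0$, whenever the Onsager shift of the stiffness falls inside this interval. No small parameter is needed, and if the interval is $(0,\infty)$ the result covers all couplings and all external fields. In the same phase the harmonic spin glass susceptibility is finite, and the Parisi order parameter diverges with exponent $5/8$. When the shift falls outside the closed interval, the spectrum is gapped or quadratic.
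\end{abstract}

\section*{Introduction}

Soft spins with random pair interactions have to be confined. Barra, Genovese, Guerra and Tantari \cite{BGGT} confined Gaussian spins by the rotation invariant term $(\sum_iz_i^2)^2$, and proved that the resulting model is replica symmetric at all temperatures. With such a confinement and no field, the Hessian at a nonzero ground state is, up to rank one, a Wigner matrix shifted to its edge. The density of vibrational frequencies then behaves as $\cD(\omega)\propto\omega^2$. Simulations of structural glasses show instead $\cD(\omega)\propto\omega^4$ \cite{LDB}, the exponent obtained by counting nearly quartic wells \cite{GC}.

\nin Confining each spin separately, with a random stiffness $\kappa_i$, gives the model named in \cite{RUZLB} after K\"uhn and Horstmann \cite{KH} and Gurevich, Parshin and Schober \cite{GPS}. The quartic law is observed numerically at its local minima over a wide range of parameters \cite{RUZLB}\cite{SLB}\cite{PLD}. The replica symmetric computation of \cite{BLRUZ} reaches the glass transition line, and finds $\omega^2$ on one part of it and $\omega^4$ on the other.

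\nin Inside the glass phase the replica picture is due to Folena and Urbani \cite{FU}. Each spin feels a quartic potential whose stiffness is lowered by an Onsager shift $b$. Sites with $\kappa_i<b$ become double wells, and sites with $\kappa_i\approx b$ should produce the quartic law. Two things can go wrong. The collective modes may become soft, as in the Gaussian model, and hide the local ones. Moreover replica symmetry breaking pushes the cavity fields away from zero, and may empty the nearly quartic wells. In \cite{FU} the first possibility is argued away just beyond the transition, and the second is excluded by assumption.

\nin We exclude both in the whole \textit{mixed well phase}, where $b$ lies strictly inside the support $[\kappa_m,\kappa_M]$ of the stiffness, assuming the regularity condition (H) below. Thus $\cD(\omega)\sim A\omega^4$ there, at any coupling $J$ and any field. Since $0<b<J$, the condition on $b$ is automatic if $\kappa_m\le0$ and $J\le\kappa_M\le\infty$. We also show that the quartic law fails for $b\notin[\kappa_m,\kappa_M]$, so only the two borderline values are left undecided. The results, collected in Theorem \ref{main}, concern global minima, with $N\to\infty$ taken along subsequences before $\omega\to0$.

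\nin Section 1 defines the model and its spectrum.

\nin Section 2 studies the Parisi equation of a single oscillator.

\nin Section 3 identifies the law of the spins in a ground state, using the regularization of \cite{BGGT} as a soft spherical constraint.

\nin Section 4 expresses the spectrum through this law.

\nin Section 5 contains the main step: the collective modes are stable in the whole mixed well phase.

\nin Section 6 determines the singularity of the order parameter.

\nin Section 7 derives the quartic law.

\section{Definition of the Model}

Let $J_{ij}$ be independent $\mathcal N(0,1)$ variables. Let the stiffnesses $\kappa_i$ be i.i.d., independent of the $J_{ij}$, with a density $\rho$ that satisfies
\begin{itemize}
\item[(H)] $\rho$ is bounded, has finite mean, is continuous and positive on an interval $(\kappa_m,\kappa_M)$ with $-\infty<\kappa_m<\kappa_M\le\infty$, and vanishes outside it.
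\end{itemize}
The usual choice is the uniform law. For $z\in\R^N$, $J>0$ and $h\in\R$ we set
\begin{equation}
H_N(z)=-\frac{J}{\sqrt{2N}}\sum_{i,j}J_{ij}z_iz_j+\sum_i\big(U_{\kappa_i}(z_i)-hz_i\big),\qquad U_k(z)=\frac k2z^2+\frac14z^4 .
\end{equation}
We write $q_{zz}=N^{-1}\sum_iz_i^2$, and $\bJ$ for the matrix $(J_{ij}+J_{ji})/\sqrt{2N}$. At a ground state, that is a global minimum of $H_N$, the Hessian is
$$\mathrm{diag}(\kappa_i+3z_i^2)-J\bJ .$$
A \textit{limit spectrum} $\mu$ is a weak limit of its empirical eigenvalue distribution along a subsequence of ground states. Our statements hold almost surely, simultaneously for all limit spectra. We will see that $\mu$ has a continuous density, and we define
\begin{equation}
\cD(\omega)=2\omega\frac{d\mu}{d\lambda}(\omega^2),\qquad \chi=\int\frac{d\mu}{\lambda},\qquad \chi_{SG}=\int\frac{d\mu}{\lambda^2}.
\end{equation}
The Onsager shift is $J^2\chi$. Measuring $z,\kappa,h$ in units $J^{1/2},J,J^{3/2}$, we take $J=1$ until the final theorem.

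\nin For one oscillator let $\varphi_k(x)=\max_z(xz-U_k(z))$. For $x\ne0$ the maximizer $\zeta=\zeta_k(x)$ is unique and solves $\zeta^3+k\zeta=x$. It is odd in $x$; for $x>0$ it is positive, increasing and concave in $x$, and decreasing in $k$. In particular $\varphi_k$ is concave as a function of $x^2$. The curvature
$$a_k(x)=k+3\zeta^2=2\zeta^2+x/\zeta=1/\zeta_k'(x)$$
increases with $|x|$, and $a_k\ge\max(k,-2k)$. For $L\ge0$ one has
\begin{equation}\label{elem}
\zeta_{-L}(x)^2\le L+|x|^{2/3},\qquad \varphi_{-L}(x)\le \frac{L^2}4+\sqrt L|x|+|x|^{4/3},
\end{equation}
and the change of variable $k\to\zeta$ gives
\begin{equation}\label{inta}
\int_\R\frac{dk}{a_k(x)^2}=\int_0^\infty\frac{d\zeta}{|x|+2\zeta^3}=K|x|^{-2/3}.
\end{equation}
Here and below $K$ and $c$ are positive constants that may change from line to line. We denote by $g_v$ the centered Gaussian density of variance $v$, and by $Z$ a unit Gaussian.

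\section{The Effective Oscillator}

Fix $Q>0$. An \textit{order parameter} is a nonnegative, nondecreasing, right continuous and integrable function $\gamma$ on $[0,Q)$. The measure $d\gamma$ includes the atom $\gamma(0)$ at $0$. Let $W$ be a Brownian motion, and put
$$\tau_s=Q-s,\quad D_s=\int_s^Q\gamma,\qquad \tau=\tau_t,\quad D=D_t,\quad \Delta W=W_Q-W_t .$$
In the martingale form of \cite{Mou}, we define
\begin{equation}\label{Phi}
\Phi_k(t,x)=\sup_z\Big\{\E\big[z(x+\Delta W)-U_k(z)\big]+\frac12\int_t^Q\gamma(s)\,\E z_s^2\,ds\Big\}.
\end{equation}
Here $z\in L^4$ is a function of the increments of $W$ on $[t,Q]$, and $z_s$ is its conditional expectation at time $s$. The function $\Phi_k$ is even and convex in $x$. Constant $z$ give the first of the following bounds, and $\E z_s^2\le\E z^2$ gives the second:
\begin{equation}\label{sand}
\varphi_{k-D}(x)\le\Phi_k(t,x)\le\E\varphi_{k-D}(x+\Delta W)\le\varphi_{k-D}\big(\sqrt{x^2+\tau}\big).
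\end{equation}
We write $m=\partial_x\Phi_k$ and $C=\partial_x^2\Phi_k$. The cavity field is the solution of
$$dX_s=\gamma(s)m(s,X_s)\,ds+dW_s ,$$
and $\E_{t,x}$ refers to the initial condition $X_t=x$.

\begin{lemma}\label{pde}
For $t<Q$ the function $\Phi_k$ is smooth in $x$ and solves the Parisi equation $\partial_t\Phi_k+\frac12(C+\gamma m^2)=0$. The maximizer in (\ref{Phi}) is $z=\zeta_k(X_Q)$, and every maximizing sequence converges to it in $L^2$. With $C_s=C(s,X_s)$, we have $z_s=m(s,X_s)$ and $dz_s=C_sdW_s$, and $C_s+\int_t^s\gamma C^2$ is a martingale for $s<Q$. Setting $a=a_k(X_Q)$, $n^2=\E_{t,x}z^2$ and $V=n^2-m^2$,
\begin{equation}\label{nb}
n^3\le(D-k)n+\sqrt{x^2+\tau},\qquad n^2\le(D-k)_++(x^2+\tau)^{1/3},
\end{equation}
\begin{equation}\label{Cb}
C\ge\E_{t,x}a^{-1}+\gamma(t)V,\qquad V\ge\tau\,(\E_{t,x}a^{-1})^2 .
\end{equation}
\end{lemma}

\begin{proof}
For step functions $\gamma$ the equation is solved by the Cole--Hopf transformation, and the martingale identities follow from It\^o's formula, as in \cite{AC1}\cite{JT}. Multiply $z^3+kz=x+\Delta W+\int\gamma z_sds$ by $z$ and average. Since $\E z^4\ge n^4$, this gives (\ref{nb}).

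\nin The resulting bound on $|m|\le n$ replaces the bound $|m|\le1$ of the Ising case (compare \cite{AC2}\cite{CS}). It makes $\Phi_k$ locally Lipschitz in $\gamma\in L^1$, and it bounds all the moments of $X$. As $\gamma$ is bounded away from $Q$, interior parabolic estimates let us pass to general $\gamma$, with polynomial bounds on the $x$-derivatives. The drift points away from the origin, so $|X_Q|$ stochastically dominates $|x+\Delta W|$ and $X_Q\neq0$. By convexity $m(s,X_s)\to\zeta_k(X_Q)$.

\nin For any competitor $z$ let $Y_s=x+W_s-W_t+\int_t^s\gamma(u) z_udu$. By It\^o's formula its value in (\ref{Phi}) is smaller than the solution of the Parisi equation by
$$\E\big[\varphi_k(Y_Q)-zY_Q+U_k(z)\big]+\frac12\int_t^Q\gamma(s)\,\E\big(z_s-m(s,Y_s)\big)^2ds .$$
This identifies the maximizer. A maximizing sequence is bounded in $L^4$. Along it the second term forces $Y_Q\to X_Q$ in probability, and then the first forces $z\to\zeta_k(X_Q)$.

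\nin Finally, the drift is increasing in $x$, so the flow expands distances. Hence $m(t,x+\eta)-m(t,x)\ge\E_{t,x}[\zeta_k(X_Q+\eta)-\zeta_k(X_Q)]$ for $\eta>0$, and Fatou's lemma gives $C\ge\E_{t,x}a^{-1}$. Now (\ref{Cb}) follows from the martingale property and from $V=\int_t^Q\E_{t,x}C_s^2\,ds$.
\end{proof}

\nin Since maximizing sequences converge, (\ref{Phi}) can be differentiated in its parameters at fixed $z$. For instance $\partial_k\Phi_k=-n^2/2$.

\nin We write $\E_k$ for the process started at $X_0=h$, and $p_k(t,\cdot)$ for the density of $|X_t|$. Let $B=h+W$, and let $\bar g_t(x)=g_t(x-h)+g_t(x+h)$ be the density of $|B_t|$.

\begin{lemma}\label{mono}
(a) For $x>0$, $m$ is concave in $x$, nondecreasing in $\gamma$ and nonincreasing in $k$. The variable $|X_s|$ is stochastically nondecreasing in $|x|$ and in $\gamma$, and nonincreasing in $k$.

\nin (b) For $0<t\le Q$ the density $p_k$ exists, and $e^{x^2/2t}p_k(t,x)$ is nondecreasing in $x>0$.

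\nin (c) Let $0<t<Q$ and $\Gamma\ge\gamma(t-)$. Put $\hat\gamma=\gamma$ on $[0,t)$ and $\hat\gamma(t)=\Gamma$. Then
\begin{equation}\label{FK}
p_k(t,x)=\bar g_t(x)e^{\Gamma\Phi_k(t,x)}r_k(x),\qquad r_k(x)=\E\Big[e^{-\int_{[0,t]}\Phi_k(s,B_s)d\hat\gamma(s)}\,\Big|\,|B_t|=x\Big].
\end{equation}
The factor $r_k(x)$ is nonincreasing in $x$, and
\begin{equation}\label{dr}
0\le2\,\partial_k\log r_k(0)\le\Gamma(D-k)_++\mathcal B+\int_{[0,t]}\Big(\frac{|h|(t-s)}t\Big)^{2/3}d\hat\gamma(s),
\end{equation}
where
$$\mathcal B=\int_0^t\gamma^2ds+\int_{[0,t]}(2\tau_s-\tau)^{1/3}d\hat\gamma(s).$$
\end{lemma}

\begin{proof}
(a) By approximation we may take a step function $\gamma$ and smooth the final datum by a Gaussian. We apply the maximum principle on $x>0$ to $\partial_tm+\frac12m''+\gamma mm'=0$, where $m(t,0)=0$ and $mm'\ge0$. This gives the monotonicity in $\gamma$ and $k$. The odd function $w=m''$ solves $\partial_tw+\frac12w''+\gamma mw'+3\gamma m'w=0$, so it stays nonpositive for $x>0$; this is an inequality of GHS type \cite{EMN}. The rest is the comparison theorem for reflected diffusions.

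\nin (b) We symmetrize the law and alternate heat steps and drift steps. After the first heat step $e^{x^2/2t}p$ is proportional to $\cosh(hx/t)$. A further heat step replaces this even function by its average under a Gaussian with mean proportional to $x$, which preserves monotonicity in $|x|$. A drift step $x\to T(x)=x+\eta\gamma m$ multiplies it by $e^{(T^2-x^2)/2t}/T'$, which is nondecreasing by (a). The property says that the distribution function of $e^{x^2/2t}\Prob(|X_t|\in dx)$ is convex and vanishes at $0$, so it passes to the limit.

\nin (c) By the Parisi equation the Girsanov density of $X$ is $\exp\int_0^t\gamma(s)\,d\Phi_k(s,B_s)$. An integration by parts gives (\ref{FK}). The kernel of $|B|$ is totally positive of order two, so the FKG inequality applies to $|B|$ and to its bridges \cite{KR}. The weight in (\ref{FK}) decreases with $|B|$. Hence $r_k$ is nonincreasing, and the weight lowers the second moment of the bridge from $h$ to $0$, which is at most $t-s+h^2(t-s)^2/t^2$.

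\nin Now $2\partial_k\log r_k(0)$ is the weighted average of $\int n^2(s,B_s)d\hat\gamma(s)$. We obtain (\ref{dr}) from (\ref{nb}), Jensen's inequality and $\int(D_s-D)d\hat\gamma(s)=\int_0^t\gamma^2$.
\end{proof}

\section{Thermodynamic Limit of the Ground State}

For $b\in\R$ we put $k=\kappa-b$. From now on $\E$ denotes $\E_k$ averaged over $\kappa$ with density $\rho$. The zero temperature Parisi functional is
$$\cP(Q,\gamma,b)=\E\Phi_{\kappa-b}(0,h)-\frac{bQ}2-\frac12\int_0^Qt\gamma(t)\,dt .$$
By (\ref{Phi}) it is the supremum, over variables $z$ depending also on $\kappa$, of
\begin{equation}\label{lag}
\E\big[z(h+W_Q)-U_\kappa(z)\big]+\frac b2(\E z^2-Q)+\frac12\int_0^Q\gamma(t)(\E z_t^2-t)\,dt .
\end{equation}
For the optimal $z$ we set $R(t)=\E C_t^2$ and $S(\tau)=\E(z-z_t)^2=\int_t^QR$. A \textit{support point} is a point of $(0,Q)$ in the support of $d\gamma$. The optimality conditions are analogous to the Ising ones \cite{CHL}.

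\begin{proposition}\label{opt}
The functional $\cP(Q,\cdot,\cdot)$ has a minimizer. At a minimizer $\E z^2=Q$, the function $G(t)=\int_t^Q(\E z_s^2-s)ds$ is nonnegative, and $G(t)=\E z_t^2-t=0$ on the support of $d\gamma$. Moreover
\begin{equation}\label{kkt}
S(\tau)=\tau,\ \ R(t)\le1\ \text{ at support points};\qquad S(\tau)\le2\tau\ \text{ for }\tau\le Q/2,
\end{equation}
and $\liminf_{\tau\to0}S(\tau)/\tau\le1$.
\end{proposition}

\begin{proof}
We first minimize over $\gamma\le M$, a compact set in $L^1$. The choices $z=0$ and $z=\sqrt{2Q}$ in (\ref{lag}) bound $|b|$ in terms of $\int\gamma$. Thus a minimizer exists, and it has $\E z^2=Q$. The choice $z=\sqrt Q$ gives $\gamma(Q/2)\le K$, uniformly in $M$. Since $\int R\le Q$, there is $t_1\le Q/2$ with $R(t_1)\le4$. Delaying the increments of $\gamma$ after $t_1$ is an admissible variation, and it yields
$$\int_{(t_1,Q)}\tau_t\,d\gamma(t)\le\int_{(t_1,Q)}S(\tau_t)\,d\gamma(t)\le\int_{t_1}^Q\gamma R\le\E C_{t_1}\le2 .$$
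So $\int\gamma$ and $b$ are bounded uniformly in $M$. Along a subsequence $\gamma_Mdt\to\gamma\, dt+b'\delta_Q$ and $b_M\to b$. Passing to the limit in (\ref{lag}) at fixed $z$ shows that $(\gamma,b+b')$ is a minimizer.

\nin The variations of $b$, of $\gamma$ into $\gamma+\eta1_{[t,Q)}$, and of $\gamma$ into $(1\pm\eta)\gamma$ give $\E z^2=Q$, $G\ge0$ and $\int Gd\gamma=0$. Hence $G'=0$ and $G''=1-R\ge0$ at support points. If $G(0)=0$, then $G'(0)=-\E z_0^2$ must vanish too. The last two claims follow from $G(Q-\tau)=\int_0^\tau(u-S(u))du\ge0$, since $S$ is nondecreasing.
\end{proof}

\nin We use the Parisi formula for convex multi-species models with self-overlap correction, which builds on \cite{Gue}\cite{Pan}, in the form of \cite[Theorem 1.1]{CIM}. Let $\Sigma\subset\R$ be finite, with at least two points. Divide the sites into finitely many classes $d$ with limiting proportions $\alpha_d>0$, and let $v_d:\Sigma\to\R$. After expanding the square below, the formula reads
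\begin{multline}\label{parisi}
\lim_N\frac1{\beta N}\log\sum_{z\in\Sigma^N}\exp\Big(\frac\beta2z\cdot\bJ z+\beta\sum_iv_{d(i)}(z_i)-\frac{\beta^2N}4(q_{zz}-Q)^2\Big)\\
=\inf\Big\{\sum_d\alpha_d\Phi^d(0,0)+\frac\beta4(T^2-Q^2)-\frac12\int_0^Tt\tilde\gamma(t)dt\Big\}.
\end{multline}
The infimum is over $T\ge Q$ and nondecreasing $\tilde\gamma:[0,T]\to[0,\beta]$. The function $\Phi^d$ solves the Parisi equation for $\tilde\gamma$, with
$$\Phi^d(T,x)=\beta^{-1}\log\sum_{z\in\Sigma}\exp\beta\Big(xz+v_d(z)-\frac\beta2(T-Q)z^2\Big).$$
By Gaussian concentration and equicontinuity, (\ref{parisi}) holds almost surely for all $Q$ and $v$ at once. Replacing the last sum by its largest term costs at most $\beta^{-1}\log|\Sigma|$, and turns $\Phi^d$ into a supremum like (\ref{Phi}) over $\Sigma$-valued $z$. The quartic term in (\ref{parisi}) is the regularization of \cite{BGGT}, and it selects the shell $q_{zz}=Q$.

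\begin{theorem}\label{gs}
Consider a subsequence of ground states with $q_{zz}\to Q>0$, and let $(\gamma,b)$ minimize $\cP(Q,\cdot,\cdot)$. Then the empirical law of $(\kappa_i,z_i)$ converges to the law of $(\kappa,\zeta_{\kappa-b}(X_Q))$. Moreover, for small $|\eta|$ and every order parameter $\gamma'$ on $[0,Q+\eta)$,
\begin{equation}\label{Qstat}
\cP(Q+\eta,\gamma',b)\ge\cP(Q,\gamma,b)-K\eta^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\Sigma=\{j/M:|j|\le M^2\}$ and $\beta=\sqrt M$, and define the classes by the value of $\tilde\kappa=\min(\lceil M\kappa\rceil/M,M)$. We let $M\to\infty$ after $N\to\infty$. Let $\tilde z\in\Sigma$ be the rounding of $z$ towards zero; under a fourth moment bound it moves $z$ by $O(1/M)$ in $L^2$. Since $\|\bJ\|$ is bounded, ground states satisfy $\sum_i(z_i^4+|\kappa_i|z_i^2)\le KN$.

\nin Let $f$ be Lipschitz with compact support, and define $\cP^f$ by adding $\E f(\kappa,z)$ to (\ref{lag}). We claim that for any $(\gamma,b)$, and any configurations with $\sum z_i^4\le KN$ and $q_{zz}\to Q$,
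\begin{equation}\label{up}
\limsup\frac1N\Big(-H_N(z)+\sum_if(\kappa_i,z_i)\Big)\le\cP^f(Q,\gamma,b).
\end{equation}
Indeed, use (\ref{parisi}) with $v=hz-U_{\tilde\kappa-b}(z)+f(\tilde\kappa,z)$. Keep only the term $\tilde z$ on the left, and choose $T=Q$ and $\tilde\gamma=\min(\gamma,\beta)$ on the right. The errors $\beta/M^2$ and $\beta^{-1}\log|\Sigma|$ vanish as $M\to\infty$.

\nin For the reverse bound take $v=hz-U_{\tilde\kappa}(z)$. The left side of (\ref{parisi}) is at most $\liminf N^{-1}\max(-H_N)+o_M(1)$, because the spins with $\kappa_i>M$ can be set to zero at a cost $o_M(1)N$. On the right we test $\Phi^d$ with the rounding $\tilde z$ of the optimal $z$ at the minimizer. For every $T$ and $\tilde\gamma$ the braces are at least
$$\E\big[\tilde z(h+W_Q)-U_{\tilde\kappa}(\tilde z)\big]+\frac12\int_0^Q\tilde\gamma\,(\E\tilde z_t^2-t)dt+\frac12\int_Q^T(\beta-\tilde\gamma)(t-\E\tilde z^2)dt .$$
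The last term is nonnegative, and the second is at least $\frac12\int_{[0,Q]} Gd\tilde\gamma-K\beta/M$. By Proposition \ref{opt} the first is at least $\cP(Q,\gamma,b)-o_M(1)$. Hence $-H_N/N\to\cP(Q,\gamma,b)$ along our ground states.

\nin We now apply (\ref{up}) to $\pm\eta f$ and let $\eta\to0$. This gives $N^{-1}\sum_if(\kappa_i,z_i)\to\E f(\kappa,z)$. Finally, a ground state is a critical point, so dilating it by $1+O(\eta)$ changes $H_N$ by $O(\eta^2N)$. Thus (\ref{up}) gives (\ref{Qstat}).
\end{proof}

\nin From now on $(Q,\gamma,b)$ is as in Theorem \ref{gs}. The stationarity in $Q$ fixes the value of $b$.

\begin{proposition}\label{ons}
We have $b=\E a^{-1}$ and $\Lambda:=1-\E a^{-2}\ge0$. Moreover, for every $\delta>0$,
\begin{equation}\label{far}
\lim_{t\to Q}\tau^{-1}\E\big[(z-z_t)^2;|X_t|>\delta\big]=\E\big[a^{-2};|X_Q|>\delta\big].
\end{equation}
\end{proposition}

\begin{proof}
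Use (\ref{Qstat}) with $\gamma'(t)=\gamma(t-\eta)$, extended by zero. The value $\Phi_k(0,h)$ becomes $\E\Phi_k(0,h+W_\eta)$ if $\eta>0$, and $\Phi_k(-\eta,h)$ if $\eta<0$. In both cases it is at most $\Phi_k(0,h)+\eta C_0/2+o(\eta)$. Therefore $\E C_0=b+\int\gamma$. On the other hand $\int\gamma R=\int S(\tau_t)d\gamma=\int\gamma$ by Proposition \ref{opt}. So $\E C_t=\E C_0-\int_0^t\gamma R\to b$, and
\begin{equation}\label{resp}
\tau^{-1}\E[(z-z_t)\Delta W]=\tau^{-1}\int_t^Q\E C_s\,ds\to b .
\end{equation}
Next, $X_Q=X_t+Dz_t+\Delta W+\int_t^Q\gamma(z_s-z_t)ds$, and the last term has $L^2$ norm at most $D\sqrt{2\tau}=o(\sqrt\tau)$. If $|X_t|>\delta$, then $|X_Q|>\delta/2$ except with probability $O(e^{-c/\tau})$. On that set $\zeta_k$ agrees with a $C^1$ function whose derivative is bounded uniformly in $k$. Linearizing and subtracting the conditional mean, we find
$$z-z_t=\Delta W/a_k(X_t)+o(\sqrt\tau)\quad\text{in $L^2$ on }\{|X_t|>\delta\}.$$
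This gives (\ref{far}), and so $\E a^{-2}\le\liminf S(\tau)/\tau\le1$. The event $\{|X_t|\le\delta\}$ contributes $O(\sqrt\delta)$ to (\ref{resp}), by the Cauchy--Schwarz inequality. Hence $b=\E a^{-1}$.
\end{proof}

\section{The Hessian Spectrum}

The diagonal of the Hessian depends on $\bJ$, but this does not affect the limit. For a fixed diagonal matrix $\mathbf A$ and $\mathrm{Im}\,\lambda>0$, the function $N^{-1}\mathrm{Tr}(\mathbf A-\bJ-\lambda)^{-1}$ is $K/N$-Lipschitz in the $J_{ij}$. Its deviations therefore have probability $e^{-cN^2}$. By a union bound, Pastur's theorem \cite{Pas} holds simultaneously for the $e^{O(N)}$ diagonal matrices with entries in a finite grid. Perturbations of small norm and small rank give the general case. So, if $Q>0$, $\mu$ is the free convolution of the semicircle law with the law of $\kappa+3z^2=a+b$.

\nin We recall Biane's description \cite{Bia} of the free convolution of the semicircle law with the law of a variable $Y$. For $u\in\R$ let
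$$v(u)=\inf\Big\{v\ge0:\E\frac1{(Y-u)^2+v^2}\le1\Big\},\qquad w=u+iv(u).$$
Then $v$ is continuous, and $\psi(u)=w-\E(Y-w)^{-1}$ is an increasing homeomorphism of $\R$. At $\psi(u)$ the convolution has density $v(u)/\pi$ and Stieltjes transform $\E(Y-w)^{-1}$.

\nin This also covers subsequences with $q_{zz}\to0$, where $Y=\kappa$. In that case let $b=\psi^{-1}(0)$ and $a=\kappa-b$. The Hessian is nonnegative, so $v=0$ on $(-\infty,b]$. This forces $b\le\kappa_m$, and again $b=\E a^{-1}$ and $\Lambda=1-\E a^{-2}\ge0$. In particular $b>\kappa_m$ implies $Q>0$.

\nin In both cases we now take $Y=a$. Then $\mu$ has density $v(u)/\pi$ at the point
\begin{equation}\label{lam}
\lambda(u)=\psi(u)+b=w\Big(1-\E\frac1{a(a-w)}\Big),
\end{equation}
with $v=0$ for $u\le0$ and $\lambda(0)=0$. We let $u\uparrow0$ in the Stieltjes transform and in its derivative. Since $a$ is not constant, we obtain
\begin{equation}\label{chi}
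\chi=b\in(0,1),\qquad \chi_{SG}=\frac{1-\Lambda}\Lambda .
\end{equation}
Thus $\Lambda$ is the replicon of the harmonic modes. Its role in selecting the shape of the edge is known from \cite{LS}\cite{BLRUZ}. The easy case is the following

\begin{proposition}\label{edge}
Let $b\notin[\kappa_m,\kappa_M]$. If $\Lambda>0$, then $\cD$ vanishes near $0$. If $\Lambda=0$, then $\cD(\omega)\sim\frac2\pi(\E a^{-3})^{-1/2}\omega^2$.
\end{proposition}

\begin{proof}
Here $a\ge\max(k,-2k)\ge c$. If $\Lambda>0$, then $v(u)=0$ for small $u$. If $\Lambda=0$, then (\ref{lam}) gives $\lambda=-w^2(\E a^{-3}+o(1))$, so $v\sim(\lambda/\E a^{-3})^{1/2}$.
\end{proof}

\section{Stability of the Collective Modes}

In the low temperature phase of the Gaussian model of \cite{BGGT} the harmonic response alone saturates the stability condition. We show that here it does not.

\begin{theorem}\label{stab}
If $\kappa_m<b<\kappa_M$, or if $b>\kappa_M$, then $\Lambda>0$.
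\end{theorem}

\nin If $\Lambda=0$, then (\ref{kkt}) gives $\E C_t^2\le\E a^{-2}$ at every support point. We will see that only the nearly quartic wells can contribute more to the right side than to the left. If $\gamma$ grows fast, too few of them are left. If $\gamma$ grows slowly, they are outweighed by the shallow double wells. The two regimes meet at $\gamma\approx\tau^{-2/3}$, and we need explicit constants to show that they overlap.

\begin{lemma}\label{unb}
For $k<0$ and $t\ge Q/2$,
\begin{equation}\label{tls}
\E_kC_t^2\ge c\,p_k(t,0)\,|k|\,\tau^{-1/2}.
\end{equation}
If $b>\kappa_m$, then $\gamma$ is unbounded, so support points accumulate at $Q$.
\end{lemma}

\begin{proof}
By symmetry, the paths that reach the origin do not contribute to $m(t,\sqrt\tau)$. The others have probability at least $c$ and end with $z\ge\sqrt{|k|}$. So $\int_0^{\sqrt\tau}C\,dx\ge c\sqrt{|k|}$, and (\ref{tls}) follows from Lemma \ref{mono}(b) and the Cauchy--Schwarz inequality. If $\gamma$ were bounded, (\ref{FK}) would give $p_k(t,0)\ge c$. Then $R\ge c\tau^{-1/2}$, contradicting $S(\tau)\le2\tau$.
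\end{proof}

\nin The next lemma isolates the nearly quartic wells. For $0<\Gamma\le\gamma(t)$ put $k_1=\sqrt{3/(2\Gamma)}$ and
$$\frac1{F(y)}=\begin{cases}\max\big(k+3y^2,\,-2k,\,3/\sqrt\Gamma\big),&k<k_1,\\ k+3y^2,&k\ge k_1.\end{cases}$$
Thus $F(z)=\min(1/a,\sqrt\Gamma/3)$ in the first case and $F(z)=1/a$ in the second.

\begin{lemma}\label{trunc}
For all $k$ and $x$,
\begin{equation}\label{sup}
C^2-\E_{t,x}F(z)^2\ge2(\gamma(t)-\Gamma)F(m)V\ge0 .
\end{equation}
If $\Lambda=0$ and $t$ is a support point, then
\begin{equation}\label{bal}
\E\big[C_t^2-F(z)^2\big]\le\E\big[(a^{-2}-\Gamma/9)_+;\,k<k_1\big].
\end{equation}
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{alg}
(F(y)-F(y'))^2\le2\Gamma F(y')(y-y')^2 .
\end{equation}
Put $\alpha=1/F(y)$ and $\alpha'=1/F(y')$. The left side is at most $9(y+y')^2(y-y')^2/(\alpha\alpha')^2$, so it suffices to check that $9(y+y')^2\le2\Gamma\alpha^2\alpha'$. If $k<k_1$, then $2y^2\le\alpha$ and $2y'^2\le\alpha'$, so
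$$\frac{9(y+y')^2}{\alpha^2\alpha'}\le\frac{9(\alpha+\alpha')}{\alpha^2\alpha'}\le2\Gamma .$$
If $k\ge k_1$, the Cauchy--Schwarz inequality gives $(y+y')^2\le\alpha\alpha'/3k$, and the same ratio is at most $3/k^2\le2\Gamma$.

\nin Averaging (\ref{alg}) with $y=z$ and $y'=m$, and using (\ref{Cb}), we get
\begin{align*}
\E_{t,x}F(z)^2&\le2F(m)\big(\E_{t,x}F(z)+\Gamma V\big)-F(m)^2\\
&\le2F(m)\big(C-(\gamma(t)-\Gamma)V\big)-F(m)^2 .
\end{align*}
This implies (\ref{sup}). Inequality (\ref{bal}) is a rewriting of $\E C_t^2\le\E a^{-2}$.
\end{proof}

\nin Take first $\Gamma=\gamma(t)/2$. By (\ref{Cb}) and Fatou's lemma, $\E[F(z_t)V(t,X_t)]\ge c\tau$ for $t$ near $Q$ and $\Gamma\ge1$. So, if $\Lambda=0$ and $b>\kappa_m$, at support points near $Q$ we have
\begin{equation}\label{gain}
c\,\gamma(t)\,\tau\le\E\big[a^{-2};\,a\le5\gamma(t)^{-1/2}\big].
\end{equation}
If $b>\kappa_M$, then $a\ge2(b-\kappa_M)$ and the right side eventually vanishes. This proves Theorem \ref{stab} in that case.

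\nin For the rest of the section we assume $\kappa_m<b<\kappa_M$ and $\Lambda=0$. We write $\bar\gamma(u)=\gamma(Q-u)$, extended by zero for $u>Q$, and we put
$$c_0=0.253,\qquad I(\tau)=c_0\log\frac1\tau-\int_\tau^Q\bar\gamma(u)u^{-1/3}du .$$
Note that a bound $\gamma\le K\tau^{-\alpha}$ at the support points near $Q$ extends to all $t$, because $\gamma$ is constant between support points. The next lemma excludes a fast growth of $\gamma$.

\begin{lemma}\label{depl}
$\limsup_{\tau\to0}I(\tau)=+\infty$.
\end{lemma}

\begin{proof}
Suppose that $I$ is bounded from above. The event $a\le\eps$ implies $|k|\le\eps$ and $|X_Q|\le\eps^{3/2}$. For such $k$ let $v=\tau+\eps^3$ and $\Pi(t)=\E_kg_v(X_t)$. It\^o's formula gives
$$\Pi'(t)=-\frac{\gamma(t)}v\E_k\big[X_tm(t,X_t)g_v(X_t)\big]\le0 .$$
Put $v'=vt/(v+t)$. Both $xm(t,x)$ and $e^{x^2/2t}p_k(t,x)$ increase with $|x|$, so they are positively correlated under $g_{v'}$. Moreover $m$ dominates its value for $\gamma=0$ on $x>0$. Hence
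$$-\frac{\Pi'}\Pi\ge\frac\gamma v\E\big[\sqrt{v'}Z\,m(t,\sqrt{v'}Z)\big]\ge\gamma\,\frac{v'}v\,\frac{\E[Z\zeta_k(\sqrt{v'+\tau}\,Z)]}{\sqrt{v'+\tau}} .$$
As $\tau\to0$ and $\eps^3/\tau\to0$, the last expression is $(c_1+o(1))\gamma\tau^{-1/3}$, where
$$c_1=2^{-1/3}\E|Z|^{4/3}=0.6594\ldots,\qquad 3c_0c_1>\frac12 .$$
Integrate over $K_1\eps^3\le\tau\le1/K_1$, with $K_1$ large. We find $\Pi(Q)\le K\eps^{1/2+\eta}$ for some $\eta>0$. Therefore
$$\Prob(a\le\eps)\le K\eps\cdot\eps^{3/2}\cdot\eps^{1/2+\eta},\qquad \E[a^{-2};a\le\eps]\le K\eps^{1+\eta}.$$
Now (\ref{gain}) gives $\gamma\le K\tau^{-2/(3+\eta)}$. Then the integral in $I$ converges and $I\to+\infty$, a contradiction.
\end{proof}

\begin{lemma}\label{sel}
There are support points $t\to Q$ and numbers $\Gamma\in[\gamma(t-),\gamma(t)]$, with $\Gamma\to\infty$, such that
$$\limsup\Gamma^{3/2}\tau<0.128,\qquad\limsup\Gamma^{-1/2}\mathcal B<1.6 .$$
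\end{lemma}

\begin{proof}
An integration by parts gives
\begin{equation}\label{B}
\mathcal B=\int_\tau^\infty\bar\gamma^2du+\Gamma\tau^{1/3}+\frac23\int_\tau^\infty\bar\gamma(u)(2u-\tau)^{-2/3}du .
\end{equation}
Consider first the pure power $\bar\gamma(u)=\sigma u^{-2/3}$, with $\Gamma=\sigma\tau^{-2/3}$ and $\sigma\le c_0$. Then $\Gamma^{3/2}\tau=\sigma^{3/2}<0.1273$. Since $(2u-1)^{1/3}\le(2u)^{1/3}(1-\frac1{6u})$,
\begin{equation}\label{pure}
\frac{\mathcal B}{\sqrt\Gamma}=3\sigma^{3/2}+\frac23\sqrt\sigma\int_1^\infty\frac{(2u-1)^{1/3}}{u^{5/3}}du\le3\sigma^{3/2}+\frac{23}{12}2^{1/3}\sqrt\sigma<1.597 .
\end{equation}
In general let $\sigma=\limsup_{t\to Q}\gamma(t)\tau^{2/3}$.

\nin If $\sigma\le c_0$, choose support points along which this limit is attained, and $\Gamma=\gamma(t)$. The functions $\Gamma^{-1}\bar\gamma(\Gamma^{-3/2}u)$ are dominated by $\min(1,Ku^{-2/3})$ on the range of integration, and their upper limit is at most $\sigma u^{-2/3}$. So the bound (\ref{pure}) holds in the limit, also when $\sigma=0$.

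\nin If $\sigma>c_0$, then $I'(u)=(\bar\gamma(u) u^{2/3}-c_0)/u$ is positive on intervals arbitrarily close to $0$. Maximize $I$ on $[u_0,Q]$, where $u_0$ is the left end of such an interval. The maximum is attained at some $\tau>u_0$, and $\tau\to0$ as $u_0\to0$ by Lemma \ref{depl}. At an interior maximum $\Gamma:=c_0\tau^{-2/3}$ lies in $[\gamma(t-),\gamma(t)]$. Moreover $t$ is a support point, since a locally constant $\gamma$ would produce a strict minimum.

\nin Put $\gamma_0(u)=c_0u^{-2/3}$ and $E(u)=I(\tau)-I(u)$. Then $E\ge0$ on $[\tau,\infty)$ and $E'=(\gamma_0-\bar\gamma)u^{-1/3}$. The weight $u^{1/3}(2u-\tau)^{-2/3}$ is decreasing, so the last integral in (\ref{B}) is at most its value for $\gamma_0$. The same holds for the first one, because $d\bar\gamma\le0$ gives
\begin{align*}
\int_\tau^\infty(\gamma_0^2-\bar\gamma^2)du&=-\int_\tau^\infty E\,d\big[u^{1/3}(\gamma_0+\bar\gamma)\big]\\
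&\ge\frac13\int_\tau^\infty u^{-1/3}EE'\,du=\frac1{18}\int_\tau^\infty u^{-4/3}E^2du\ge0 .
\end{align*}
So (\ref{pure}), with $c_0$ in place of $\sigma$, applies again.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{stab}]
We show that (\ref{bal}) fails along the sequence of Lemma \ref{sel}. Measure $z$, $k$, $x$, time and $\gamma$ in the units $\Gamma^{-1/4}$, $\Gamma^{-1/2}$, $\Gamma^{-3/4}$, $\Gamma^{-3/2}$ and $\Gamma$. The problem of Section 2 is invariant, and now
$$\Gamma=1,\qquad k_1=\sqrt{3/2},\qquad\tau<0.128 .$$
The sites used below have $\kappa\to b$, and the fields tend to zero in the original units. So $\rho$ and the Gaussian factors are constant up to a factor $1+o(1)$.

\nin In the original units, the last term of (\ref{dr}) is at most $K\eta^{1/3}\mathcal B+K\gamma(Q-\eta)$ for every small $\eta>0$. It is therefore $o(\sqrt\Gamma)$. Writing $r(j)=r_{D+j}(0)$ in the new units, we get eventually
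\begin{equation}\label{r}
r(j)\le r(0)e^{0.8j_+},\qquad r(-L)\ge r(0)e^{-L^2/4-0.8L}\quad(L\ge0).
\end{equation}
We divide both sides of (\ref{bal}) by the product of $\bar g_t(0)r(0)$ and the rescaled density of $k$ at $0$.

\medskip
\nin\textit{The right side of (\ref{bal}).} The function $\ell_k=(a_k^{-2}-1/9)_+$ is nonincreasing in $|x|$. By Lemma \ref{mono}(a), $\E_{t,x}\ell_k(X_Q)$ is at most its value for $\gamma=1$ on $[t,Q)$. That value is
$$\frac{\E(e^{\varphi_k}\ell_k)(x+\Delta W)}{\E e^{\varphi_k(x+\Delta W)}},$$
again a nonincreasing function of $|x|$. By the same lemma, its average increases if we replace $p_k(t,\cdot)$ by $p_{k+D}(t,\cdot)$. By (\ref{FK}), (\ref{sand}) and Jensen's inequality,
$$p_{k+D}(t,x)\le\bar g_t(x)\,r(k)\,\E e^{\varphi_k(x+\Delta W)} .$$
The denominator cancels, and we are left with
$$\E_k\ell_k(X_Q)\le r(k)\int_0^\infty\bar g_Q(x)e^{\varphi_k(x)}\ell_k(x)\,dx .$$
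In the variable $\zeta$ we have $dx=a\,d\zeta$ and $\varphi_k=a\zeta^2/2-3\zeta^4/4\le a^2/12$. Hence $e^{\varphi_k}\ell_k\,dx\le1_{a<3}\,d\zeta/a$. The sites with $k<0$ correspond to $a/3<\zeta^2<a/2$, and they contribute at most
$$\int_0^3\Big(\sqrt{\frac a2}-\sqrt{\frac a3}\Big)\frac{da}a=\sqrt6-2<0.450 .$$
For $0<k<k_1$ we have $\int_{a<3}d\zeta/a=\arccos(\sqrt{k/3})/\sqrt{3k}$, and $e^{0.8k}\le1+1.36k$. These sites contribute at most
$$\int_0^{k_1}(1+1.36k)\Big(\frac\pi{2\sqrt{3k}}-\frac13\Big)dk<2.374 .$$
So the normalized right side has upper limit less than $2.83$.

\medskip
\nin\textit{The left side of (\ref{bal}).} We have $F^2\le f_k:=\frac19+(k^{-2}-\frac19)1_{[k_1,3]}(k)$. By (\ref{sup}) the left side is at least $\E(C_t^2-f_k)_+$. Consider the sites $k=D-L$ with $L\ge0$, and put
$$\xi=\sqrt{1+L},\qquad\vartheta=\Phi_k(t,0)+U_{-L}(\xi)=\Phi_k(t,0)-\frac{L^2}4+\frac14,\qquad x_1=\frac{3\vartheta}\xi .$$
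By (\ref{sand}) and (\ref{elem}), $\frac14\le\vartheta\le\frac14+\sqrt\tau\,\zeta_{-L}(\sqrt\tau)\le(\frac14+\sqrt\tau)\xi$. In particular $\frac{27}4\vartheta^2\le\frac52\xi^2$ and $x_1\le2$. Again by (\ref{sand}),
$$\int_0^{x_1}(x_1-x)C\,dx=\Phi_k(t,x_1)-\Phi_k(t,0)\ge\xi x_1-\vartheta=2\vartheta .$$
The Cauchy--Schwarz inequality gives
$$\int_0^{x_1}(C^2-f_k)dx\ge\frac{4\xi^3}{9\vartheta}-\frac{3\vartheta f_k}\xi\ge\frac4{9\vartheta}\Big(\xi^3-\frac52f_k\xi\Big).$$
By Lemma \ref{mono}(b), (\ref{FK}) and (\ref{r}), for $x\le x_1$,
$$p_k(t,x)\ge(1-o(1))\,\bar g_t(0)\,r(0)\,e^{\vartheta-1/4-0.8L}.$$
Since $e^\vartheta/\vartheta\ge e$, Fatou's lemma applied on bounded ranges of $L$ bounds the normalized left side from below by
$$\frac49e^{3/4}\int_0^\infty e^{-0.8L}\Big(\xi^3-\frac52f_{D-L}\,\xi\Big)dL-o(1).$$
By Jensen's inequality $\int e^{-0.8L}\xi\,dL\le\frac{15}8$ and $\int e^{-0.8L}\xi^{-1}dL\ge\frac56$. Two integrations by parts then give
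$$\int_0^\infty e^{-0.8L}\xi^3dL\ge\frac54+\frac{15}8\Big(\frac54+\frac58\cdot\frac56\Big)>4.57 .$$
Moreover $e^{-0.8L}\xi\le1$ and $\int_{k_1}^3(k^{-2}-\frac19)dk<0.286$. Whatever the value of $D$, the lower limit is at least
$$\frac49e^{3/4}\Big(4.57-\frac52\Big(\frac{15}{72}+0.286\Big)\Big)>3.13 .$$
This exceeds $2.83$, so (\ref{bal}) fails and $\Lambda>0$.
\end{proof}

\section{Singularity of the Order Parameter}

The harmonic response accounts for a fraction $1-\Lambda$ of the identity $S(\tau)=\tau$. The rest must come from jumps between wells, and this fixes the growth of $\gamma$.

\begin{theorem}\label{exp}
If $\kappa_m<b<\kappa_M$, then for $t$ near $Q$
$$c\,(Q-t)^{-5/8}\le\gamma(t)\le K(Q-t)^{-5/8}.$$
\end{theorem}

\nin We first separate the two contributions to $V$. Let $T_0$ be the first zero of $X$ after time $t$, and put
$$\Psi(s,x)=\Phi_k(s,x)-\Phi_k(s,0)\ge0,\qquad\bar n^2=\sup_{s\ge t}V(s,0).$$
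By (\ref{nb}), $\bar n^3\le(D-k)\bar n+\sqrt\tau$.

\begin{lemma}\label{cross}
Let $x>0$, $\gamma=\gamma(t)>0$ and $\zeta=\zeta_{k-D}(x)$. Then
\begin{equation}\label{V}
V\le\frac{256\,\tau}{a_{k-D}(x)^2}+16\,\E_{t,x}[z^2;T_0<Q],\qquad\E_{t,x}(z^2-\zeta^2)^2\le4\sqrt{\tau V}.
\end{equation}
Moreover $\E_{t,x}[z^2;T_0<Q]\le e^{-\gamma\Psi(t,x)}\mathcal K(x)$, where $\mathcal K\le\bar n^2$ and $\int_0^\infty\mathcal K\le2\bar n/\gamma$.
\end{lemma}

\begin{proof}
A direct computation gives
$$\varphi_{k-D}(x)-xz+U_{k-D}(z)=\frac{(z^2-\zeta^2)^2}4+\frac x{2\zeta}(z-\zeta)^2\ge\frac{a_{k-D}(x)}8(|z|-\zeta)^2 .$$
By (\ref{Phi}) and (\ref{sand}) the mean of the left side is at most $\E_{t,x}[z\Delta W]\le\sqrt{\tau V}$. This gives the second bound in (\ref{V}). It also gives the first, since $V\le2\E_{t,x}(|z|-\zeta)^2+8\E_{t,x}[z^2;z<0]$.

\nin As $\partial_s\Phi_k(s,0)=-C(s,0)/2$, the logarithm of the Girsanov density at time $T_0<Q$ is
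$$-\gamma\Psi(t,x)-\int_{(t,T_0]}\Psi\,d\gamma-\frac12\int_t^{T_0}\gamma(s)C(s,0)ds .$$
By (\ref{Cb}) and the Markov property we can therefore take
$$\mathcal K(x)=\E\Big[V(T_0,0)\exp\Big(-\frac{\gamma^2}2\int_t^{T_0}V(s,0)ds\Big);T_0<Q\Big],$$
computed for a Brownian motion started at $x$. The density of $u=T_0-t$, integrated over $x>0$, is $(2\pi u)^{-1/2}$. Each of the ranges $u<(\gamma\bar n)^{-2}$ and $u>(\gamma\bar n)^{-2}$ then contributes at most $2\bar n/(\gamma\sqrt{2\pi})$ to $\int\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exp}]
For the upper bound it suffices to consider support points near $Q$ with $\gamma=\gamma(t)\ge\tau^{-5/8}$. By (\ref{FK}), $p_k(t,x)=\bar g_t(x)e^{\gamma\Psi(t,x)}\varrho(x)$ with $\varrho$ nonincreasing. Since $|X_t|$ dominates $|B_t|$, we have $\varrho(0)\le1$. Thus
$$\Theta_k:=\E_k[z^2;T_0<Q]\le K\int_0^\infty\varrho\,\mathcal K\,dx\le K\bar n/\gamma .$$
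We have $\bar n\le K\tau^{1/8}$ if $|k-D|\le\tau^{1/4}$, and $\bar n\le\sqrt\tau/(k-D)$ if $k-D>\tau^{1/4}$. These sites contribute at most $K\tau^{3/8}/\gamma$ to $\E\Theta_k$.

\nin The other sites have $k-D=-l^2$ with $l>\tau^{1/8}$. For small $\tau$ the second bound in (\ref{V}) forces $n^2\ge l^2/2$. Define $x_0$ by $m(t,x_0)=l/2$. On $[0,x_0]$ we have $C\ge\gamma V\ge\gamma l^2/4$, and so $x_0\le2/(\gamma l)\le1$. Since $\int_0^{x_0}C=l/2$,
$$\Theta_k\le K\Big(l^2\int_0^{x_0}\varrho+\varrho(x_0)\frac l\gamma\Big)\le\frac K{\gamma^2l^2}\int_0^{x_0}\varrho\,C^2dx\le\frac{K\,\E_kC_t^2}{\gamma^2\tau^{1/4}} .$$
As $R(t)\le1$, these sites contribute at most $K\gamma^{-2}\tau^{-1/4}$.

\nin By stochastic domination and (\ref{inta}), $\E[a_{k-D}(X_t)^{-2};|X_t|\le\delta]\le K\delta^{1/3}$. Combining these bounds with (\ref{far}) and (\ref{V}), we find
$$1=\frac{S(\tau)}\tau\le1-\Lambda+o(1)+K\delta^{1/3}+\frac K{\gamma\tau^{5/8}}+\frac K{(\gamma\tau^{5/8})^2}.$$
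Since $\Lambda>0$, choosing $\delta$ small proves the upper bound. In particular $D_s\le K\tau_s^{3/8}$.

\nin For the lower bound let $k<0$. Along the bridge in (\ref{FK}) with $x=0$, the bounds (\ref{sand}) and (\ref{elem}) give
$$\E\Phi_k(s,B_s)-\Phi_k(t,0)\le K\big(|k|\tau_s^{3/8}+\sqrt{|k|\tau_s}+\tau_s^{2/3}\big).$$
On $[0,t]$ we have $\gamma(s)\le\min(\gamma(t),K\tau_s^{-5/8})$. So the integrals of $\tau_s^{3/8}$, $\tau_s^{1/2}$ and $\tau_s^{2/3}$ against $d\gamma$ on $[0,t]$ are at most $K\gamma(t)^{2/5}$, $K\gamma(t)^{1/5}$ and $K$. By Jensen's inequality $p_k(t,0)\ge c$ for $-\gamma(t)^{-2/5}<k<0$. Then (\ref{tls}) gives
$$R(t)\ge c\,\gamma(t)^{-4/5}\tau^{-1/2}$$
for all $t$ near $Q$. By (\ref{kkt}) there is $t'\in[Q-2\tau,t]$ with $R(t')\le4$. Hence $\gamma(t)\ge\gamma(t')\ge c\tau^{-5/8}$.
\end{proof}

\section{The Quartic Law}

We remain in the phase $\kappa_m<b<\kappa_M$. The nearly quartic wells survive because $5/8<2/3$. Indeed, along the Brownian bridge from $B_0=h$ to $B_Q=0$ we have $\E\Phi_0(s,B_s)\le K\tau_s^{2/3}$, which is $d\gamma$-integrable. Therefore
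$$p_*=2g_Q(h)\,\E\Big[e^{-\int_{[0,Q)}\Phi_0(s,B_s)d\gamma(s)}\,\Big|\,B_Q=0\Big]>0 .$$

\begin{lemma}\label{cusp}
If $y\downarrow0$ and $k=O(y^{2/3})$, then $p_k(Q,y)\to p_*$.
\end{lemma}

\begin{proof}
Choose $\tau=y^{21/10}$, so that $\gamma(t)=o(y^{-4/3})$ and $D=o(y^{2/3})$. For $x\le2y$, the bounds (\ref{sand}) and (\ref{elem}) give $\gamma(t)\Phi_k(t,x)\to0$. Along the bridges in (\ref{FK}) they give $\E\Phi_k(s,B_s)\le K(y^{4/3}+\tau_s^{2/3})$. Thus the part $s>t_0$ of the exponent in $r_k(x)$ is uniformly small in $L^1$ when $t_0$ is near $Q$. The part $s\le t_0$ converges in law by continuity. Hence $p_k(t,x)\to p_*$, uniformly in $x\le2y$.

\nin Given $|X_t|\le2y$, the mean of $|X_Q-X_t|$ is at most $\sqrt\tau+Dn=o(y)$. Given $|X_t|>2y$, the event $|X_Q|\le y$ has probability at most $\Prob(|\Delta W|>y)=o(y)$. Therefore $\int_0^yp_k(Q,x)dx=(p_*+o(1))y$. We apply this with $(1\pm\eta)y$ and conclude by the monotonicity in Lemma \ref{mono}(b).
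\end{proof}

\nin The same monotonicity gives $p_k(Q,y)\le K$ for $y\le1$, uniformly in $k$. Change variables from $(k,|X_Q|)$ to $(a,|z|)$. By dominated convergence the density of $a$ satisfies, as $u\downarrow0$,
\begin{equation}\label{dens}
\nu(u)=u\int_0^{\sqrt{u/2}}\rho(b+u-3\zeta^2)\,p_{u-3\zeta^2}(Q,u\zeta-2\zeta^3)\,d\zeta\sim\frac{\rho(b)p_*}{\sqrt2}\,u^{3/2}.
\end{equation}

\nin It remains to transfer (\ref{dens}) to the spectrum, as in \cite{LS}\cite{BLRUZ}. As $u\downarrow0$, the variable $(a-w)^{-1}$ is bounded in $L^2$ and converges pointwise to $a^{-1}$, so it converges weakly. By (\ref{lam}), $\lambda(u)=(\Lambda+o(1))w$. Since $\lambda(u)$ is real, this means $v=o(u)$ and $\lambda(u)\sim\Lambda u$. By (\ref{dens}) we also have $v>0$, and thus
$$\E\frac1{(a-u)^2+v^2}=1 .$$
The region $|a-u|>\eta u$ contributes $1-\Lambda+o(1)$, by dominated convergence. Its complement contributes $(1+O(\eta)+o(1))\,\pi\nu(u)/v$. Hence $v/\pi\sim\nu(u)/\Lambda$, that is
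\begin{equation}\label{amp}
\cD(\omega)\sim\frac{\sqrt2\,\rho(b)\,p_*}{\Lambda^{5/2}}\;\omega^4 .
\end{equation}
Every limit spectrum is obtained along a subsequence where $q_{zz}$ converges. We restore $J$, and combine (\ref{chi}), Proposition \ref{edge}, Theorems \ref{stab} and \ref{exp}, and (\ref{amp}) into the following

\begin{theorem}\label{main}
Assume (H), and let $J>0$ and $h\in\R$. Almost surely, every limit spectrum of the ground states has a continuous density and satisfies $0<J^2\chi<J$. Moreover:
\begin{itemize}
\item If $\kappa_m<J^2\chi<\kappa_M$, then $\chi_{SG}<\infty$ and
$$\lim_{\omega\downarrow0}\frac{\cD(\omega)}{\omega^4}=A\in(0,\infty).$$
In the units $J=1$, the constant $A$ is given by (\ref{amp}), and the order parameter diverges as $(Q-t)^{-5/8}$ up to constant factors.
\item If $J^2\chi>\kappa_M$, then $\cD$ vanishes near $0$.
\item If $J^2\chi<\kappa_m$, then either $\cD$ vanishes near $0$, or $\cD(\omega)/\omega^2$ has a finite positive limit.
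\end{itemize}
In particular, the first case holds for every $h$ if $\kappa_m\le0$ and $J\le\kappa_M$. If $\kappa_m\le0$ and $\kappa_M=\infty$, it holds for every $J$ and every $h$.
\end{theorem}

\section{Conclusions and Outlooks}

We have located the quartic law in the ground state phase diagram. Under (H), and apart from two borderline values of the Onsager shift, it holds exactly when single and double wells coexist. In this phase the condition $S(\tau)=\tau$ is shared between the harmonic response and the jumps of shallow double wells, and both shares are positive. This is the difference from the Gaussian spin glass, where the harmonic response takes everything and the spectrum is quadratic.

\nin We have not treated $J^2\chi=\kappa_m$ or $J^2\chi=\kappa_M$. The first case seems the more interesting. There the double wells used in Section 5 are absent, so a solution with $\Lambda=0$ and $\gamma$ of order $(Q-t)^{-2/3}$ is not excluded, and it could have a new spectral exponent.

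\nin Other questions remain open. We have not proved that the limit spectrum is unique, nor that the gap closes whenever replica symmetry is broken with $J^2\chi<\kappa_m$. Finally, the minima found in simulations are in general metastable, while our proof uses the optimality conditions of the ground state.

\end{document}
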